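# THE SCALAR PRODUCT IN CLARKE'S TEST FOR PARAMETER-DEPENDENT (QUASI-)VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *A quasi-variational inequality can be written as a projection equation in any scalar product. Its solutions do not depend on this choice, but the applicability of Clarke's Implicit Function Theorem does. We show that, when the active constraint gradients are linearly independent, Outrata's nonsingularity condition holds in some scalar product if and only if the Karush-Kuhn-Tucker system is strongly regular. We also determine when a prescribed scalar product suffices and when all do. For variational inequalities over a polyhedron with nonempty interior, every strongly regular solution passes Clarke's test in some scalar product if and only if the polyhedron is simple. One scalar product serves all of them if and only if it makes the polyhedron a rectangular box.*

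Keywords: Quasi-variational inequalities, generalized Jacobian, strong regularity, simple polyhedra.

## INTRODUCTION

Outrata [13] studied parameter-dependent quasi-variational inequalities (QVI's) by applying Clarke's Implicit Function Theorem to the equation $y=\mathrm{Proj}_{\Gamma(x,y)}(y-F(x,y))$. Assuming linear independence of the active gradients and nonsingularity of a certain polytope of matrices, he obtained a locally unique, lipschitzian and directionally differentiable solution. He remarked that Robinson's theory [14] would lead to a different hypothesis, and did not compare the two.

The projection in [13] is Euclidean, but any other scalar product gives an equivalent equation [7]. One may therefore ask whether a stable solution that fails Clarke's test can always be made to pass it by changing the scalar product.

For general lipschitzian equations Clarke's condition is not necessary, by an example of Kummer [11]. It is equivalent to strong regularity for Kojima's form of the Karush-Kuhn-Tucker (K.K.T.) system [10], and at local minimizers of semidefinite programs satisfying Robinson's constraint qualification [16]. For mixed complementarity problems the relations between the two are collected in [9]. Strong regularity itself has been characterized for polyhedra [15, 5], for cone reducible sets [12], and for generalized Nash problems [17]. To our knowledge, the question whether some scalar product closes the gap has not been considered.

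We have two aims:

(i) to show that for QVI's with linearly independent active gradients a suitable scalar product always exists, and to decide when the choice matters;

(ii) to show that for variational inequalities (VI's) over polyhedra with nonempty interior, linear independence is the exact limit of the method: *every* non-simple polyhedron of this kind carries a strongly regular affine VI that fails the test in *every* scalar product.

The main work is in (ii). We place an arbitrary polygon with at least four vertices, by a projective map, in the thinnest possible circular ring, and read off the VI from this position. The contact conditions are a projective variant of those of Ader [1, 8]. The width of the ring is estimated through Gauss's pentagon relations [4].

We need two definitions.

DEFINITION 1 [3]: For $H$ lipschitzian near $(x_0,y_0)$, the *generalized Jacobian* $\partial H(x_0,y_0)$ is the convex hull of the limits of Jacobians of $H$ at points tending to $(x_0,y_0)$. The set of the $y$-blocks of its elements is denoted by $\pi_y\partial H(x_0,y_0)$. Clarke's theorem requires all these blocks to be nonsingular.

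DEFINITION 2 [14]: A generalized equation $0\in h(w)+\mathcal N_\Omega(w)$, with $\mathcal N_\Omega$ the normal cone, is *strongly regular* at a solution $w_0$ if, for small $\delta$, the inclusion $\delta\in h(w_0)+\nabla h(w_0)(w-w_0)+\mathcal N_\Omega(w)$ has a unique solution near $w_0$, lipschitzian in $\delta$.

We write $E$ for the unit matrix, $e_i$ for its columns, $A_T$ for the rows of $A$ indexed by $T$, and $\mathbb B$ for the closed unit disc. A *P-matrix* is a matrix with positive principal minors. A *metric* is a symmetric positive definite matrix, identified with its scalar product.

## 1. PROBLEM STATEMENT AND PRELIMINARIES

Let $F(x,y)\in\mathbb R^m$ be continuously differentiable. Let $g(x,y,z)\in\mathbb R^s$ be twice continuously differentiable, with components convex in $z$, and put $\Gamma(x,y)=\{z\in\mathbb R^m\mid g(x,y,z)\le0\}$. The QVI asks for $y\in\Gamma(x,y)$ with
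$$\langle F(x,y),y'-y\rangle\ge0\quad\text{for all }y'\in\Gamma(x,y).$$
For each metric $V$ it is equivalent to
$$H_V(x,y):=y-\mathrm{Proj}^V_{\Gamma(x,y)}\big(y-V^{-1}F(x,y)\big)=0,\tag{1.1}$$
where $\mathrm{Proj}^V$ is the projection in the metric $V$. The choice $V=E/\tau$ amounts to a step size $\tau$.

Fix a solution $y_0$ at $x_0$, with active index set $I$. Put $A=\nabla_zg$ and $C=\nabla_zg+\nabla_yg$, both evaluated at $(x_0,y_0,y_0)$. In Sections 1 and 2 we assume:

(LI) The rows of $A_I$ are linearly independent.

Let $\mathcal L(x,y,\lambda)=F(x,y)+\nabla_zg(x,y,y)^\top\lambda$. There is a unique $\lambda_0$ such that $(y_0,\lambda_0)$ solves the K.K.T. system
$$\mathcal L(x_0,y,\lambda)=0,\qquad 0\in-g(x_0,y,y)+\mathcal N_{\mathbb R^s_+}(\lambda).\tag{1.2}$$
Put $J=\{i\mid\lambda_0^i>0\}$, $D=I\setminus J$, and
$$M=\nabla_y\mathcal L(x_0,y_0,\lambda_0),\qquad Q=\sum_i\lambda_0^i\nabla^2_{zz}g^i(x_0,y_0,y_0),\qquad R=V+Q.$$
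For $T\subset D$, let $P_T$ be the unique matrix which, together with some $Y$, solves
$$RP_T-A_{J\cup T}^\top Y=M,\qquad A_{J\cup T}P_T=C_{J\cup T}.\tag{1.3}$$
We compare two conditions.

(C$_V$) All matrices in $\mathcal P_V:=\operatorname{conv}\{P_T\mid T\subset D\}$ are nonsingular.

(SR) The system (1.2) is strongly regular at $(y_0,\lambda_0)$.

For $V=E$, (1.3) is equation (1.10) of [13], and (C$_E$) is the hypothesis of [13, Theorems 2.1 and 2.2]. The substitution $\tilde y=V^{1/2}y$, $\tilde F=V^{-1/2}F$ reduces any metric to the Euclidean one. Hence $\pi_y\partial H_V(x_0,y_0)\subset\mathcal P_V$, and (C$_V$) yields the conclusions of those theorems.

Define
$$\Delta_T=\det\begin{bmatrix}M&A_{J\cup T}^\top\\-C_{J\cup T}&0\end{bmatrix},\qquad N=\begin{bmatrix}C_D&0\end{bmatrix}\begin{bmatrix}M&A_J^\top\\-C_J&0\end{bmatrix}^{-1}\begin{bmatrix}A_D^\top\\0\end{bmatrix},$$
the latter when $\Delta_\emptyset\neq0$. By [14, Theorem 3.1], (SR) holds if and only if $\Delta_\emptyset\ne0$ and $N$ is a P-matrix. The principal minors of $N$ are the numbers $\Delta_T/\Delta_\emptyset$.

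For a metric $W$, a square matrix $N$ and a subspace $L$ with basis matrix $B$, write
$$X(W,L)=B(B^\top WB)^{-1}B^\top,\qquad\det(N|L)=\det(B^\top NB).$$
For $L=\{0\}$ these are $0$ and $1$. The matrix $X(W,L)W$ is the $W$-orthogonal projector onto $L$, and the sign of $\det(N|L)$ does not depend on $B$. The rule $\det(E+UU')=\det(E+U'U)$ gives
$$\det\Big(E+\frac{X(W,L)}{1+t}(N-W)\Big)=\frac{\det((N+tW)|L)}{(1+t)^{\dim L}\det(W|L)},\qquad t\ge0.\tag{1.4}$$

Finally, put
$$Z=X(R,\ker A_J),\qquad W=A_DZA_D^\top,\qquad X_T=X(W,\operatorname{span}\{e_i\mid i\in T\}).$$
Thus $W$ is the Gram matrix of the semiactive gradients modulo the strongly active ones. It is a metric by (LI).

PROPOSITION 1.1: *Let (LI) hold.*

*(a) (SR) holds if and only if all $\det P_T$ have the same nonzero sign. In particular, (C$_V$) implies (SR).*

*(b) If $\Delta_\emptyset\ne0$, then (C$_V$) holds if and only if*
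$$\det(E+X(N-W))\ne0\quad\text{for all }X\in\operatorname{conv}\{X_T\mid T\subset D\}.\tag{1.5}$$

*Proof*: With $S=J\cup T$, (1.3) says that
$$\begin{bmatrix}R&A_S^\top\\-A_S&0\end{bmatrix}\begin{bmatrix}P_T&0\\-Y&E\end{bmatrix}=\begin{bmatrix}M&A_S^\top\\-C_S&0\end{bmatrix}.$$
The first factor has positive determinant, so $\det P_T$ has the sign of $\Delta_T$. Since $\mathcal P_V$ is connected, (a) follows.

We have $A_JZ=0$, and the columns of $RZ-E$ lie in the range of $A_J^\top$. Substitution into (1.3) therefore shows that
$$P_T=P_\emptyset+ZA_D^\top X_T(C_D-A_DP_\emptyset).$$
Put $U=P_\emptyset^{-1}ZA_D^\top$. The determinants on $\mathcal P_V$ are then $\det P_\emptyset\cdot\det(E+X(C_DU-W))$, with $X$ as in (1.5). By (1.3), $C_JU=0$ and the columns of $MU-A_D^\top$ lie in the range of $A_J^\top$. Hence $C_DU=N$. □

## 2. THE CASE OF INDEPENDENT GRADIENTS

In (1.5) the matrix $N$ does not depend on $V$, whereas $W$ can be prescribed up to a factor. Indeed, order the rows of $A_I$ as $J,D$ and complete them to a nonsingular matrix $\hat A$. For any metric $W_0$ and all large $\kappa$,
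$$V=\kappa\,\hat A^\top\operatorname{diag}(E,W_0^{-1},E)\,\hat A-Q\tag{2.1}$$
is a metric, and it gives $W=W_0/\kappa$.

LEMMA 2.1: *Let $N$ be a P-matrix. Then (1.5) holds if $W$ is diagonal, and also if $v^\top Nv\ge0$ for all $v$.*

*Proof*: The first case is the usual P-matrix argument. We have $X=\operatorname{diag}(\theta_i/W_{ii})$ with $\theta$ in the unit cube. The determinant is affine in each $\theta_i$ and, by (1.4), positive at the vertices of the cube.

In the second case, suppose that $v\neq0$ lies in the kernel of $E+X(N-W)$ for a convex combination $X=\sum\alpha_TX_T$. Put $w=(W-N)v$ and $z_T=X_Tw$. Then $v=\sum\alpha_Tz_T$ and $z_T^\top Wz_T=z_T^\top w$, so
$$\sum\alpha_T(z_T-v)^\top W(z_T-v)=v^\top w-v^\top Wv=-v^\top Nv\le0.$$
Thus $z_T=v$ for some $T$, and $E+X_T(N-W)$ is singular. This contradicts (1.4) with $t=0$. □

THEOREM 2.2: *Let (LI) hold.*

*(a) (SR) holds if and only if (C$_V$) holds for some metric $V$. One may take (2.1) with $W_0=E$.*

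*(b) (C$_V$) holds for all metrics $V$ if and only if (SR) holds and $v^\top Nv\ge0$ for all $v$.*

*(c) Fix $V,g,x_0,y_0,\lambda_0$, and let $C_I$ have full row rank (otherwise (SR) never holds). Then (SR) implies (C$_V$) for all $F$ with $\mathcal L(x_0,y_0,\lambda_0)=0$ if and only if $W$ is diagonal. If $W$ is not diagonal and $Q=0$, one affine $F$ satisfies (SR) and violates (C$_{V/\tau}$) for every $\tau>0$.*

*Proof*: Part (a) and the "if" parts of (b) and (c) follow from Proposition 1.1 and Lemma 2.1.

For (b), suppose that (SR) holds and $v^\top Nv<0$. There is a metric $W_0$ with $W_0v=-Nv$. For $V$ given by (2.1), the matrix $N+\kappa W$ is singular. Since $X_\emptyset=0$, the matrix $X_D/(1+\kappa)$ belongs to the convex hull in (1.5), and it violates (1.5) by (1.4).

For (c), let $W_{12}\neq0$. Choose $a$ such that
$$(1+W_{11})(1+W_{22})=W_{12}(W_{12}+a).$$
The P-matrix $N=E+ae_1e_2^\top$ violates (1.5) at $X=X_{\{1,2\}}/2$. To realize this $N$, complete $C_I$ to a nonsingular $\hat C$, and take $F$ affine with $\mathcal L(x_0,y_0,\lambda_0)=0$ and
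$$M=\hat A^\top\operatorname{diag}(E,N^{-1},E)\,\hat C.$$
The system $Mv+A_J^\top\mu=A_D^\top\xi$, $C_Jv=0$ then has a unique solution, and $C_Dv=N\xi$, as required. If $Q=0$, replacing $V$ by $V/\tau$ replaces $W$ by $\tau W$, and we use (1.4) with $t=1/\tau$. □

*Remark*: For the implicit complementarity problems of [13, Section 3] one has $A=-E$ and $Q=0$. The Euclidean condition used there is thus equivalent to (SR).

EXAMPLE 2.1: Let $m=2$, $F(x,y)=y-x$, $x_0=y_0=0$, and
$$\Gamma(x,y)=\{z\mid z^1\ge-4y^2,\ z^1+z^2\ge y^1\},$$
where superscripts denote components. Then $J=\emptyset$ and
$$N=\begin{bmatrix}1&5\\0&1\end{bmatrix},\qquad P_{\{1,2\}}=\begin{bmatrix}1&4\\-1&-3\end{bmatrix},$$
so (SR) holds. For $V=E/\tau$ we have $P_\emptyset=\tau E$, and $P_\emptyset+\tau P_{\{1,2\}}$ is singular. The Euclidean test therefore fails for every step size. It succeeds for $V=A^\top A=\begin{bmatrix}2&1\\1&1\end{bmatrix}$, which gives $W=E$.

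## 3. VARIATIONAL INEQUALITIES OVER POLYHEDRA

We now drop (LI). Let $\Gamma\subset\mathbb R^m$ be a fixed convex polyhedron with nonempty interior, and let $F(x,y)=f(y)-x$, $x_0=0$, with $f$ continuously differentiable. We call $\Gamma$ *simple* if its facet inequalities satisfy (LI) at each of its points.

For a solution $y_0$, put $M=\nabla f(y_0)$. Let $\mathcal K$ be the critical cone, that is, the tangent cone to $\Gamma$ at $y_0$ intersected with $f(y_0)^\perp$. We use two known facts [15], [6, Chapters 4 and 5].

First, $0\in f(y)+\mathcal N_\Gamma(y)$ is strongly regular at $y_0$ if and only if the numbers $\det(M|\operatorname{span}\Phi)$, for the faces $\Phi$ of $\mathcal K$, have the same nonzero sign.

Second, near $y_0-V^{-1}f(y_0)$ the map $\mathrm{Proj}^V_\Gamma$ is piecewise affine. Its linear parts are the $V$-orthogonal projectors onto these spans, and each is active on a cone with nonempty interior. Since the argument of the projection in (1.1) has a nonsingular derivative in $x$, it follows that
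$$\pi_y\partial H_V(0,y_0)=\operatorname{conv}\{E+X(V,\operatorname{span}\Phi)(M-V)\mid\Phi\text{ a face of }\mathcal K\}.\tag{3.1}$$

In this section (SR) means strong regularity of the VI, and (C$_V$) means nonsingularity of all matrices in (3.1). Under (LI) the spans are the spaces $\ker A_{J\cup T}$, and the matrices generating (3.1) solve (1.3). By (1.4) and Proposition 1.1, both conditions then agree with those of Section 1.

THEOREM 3.1: *Let $\Gamma$ be a convex polyhedron with nonempty interior.*

*(a) If $\Gamma$ is simple, every strongly regular solution of a VI over $\Gamma$ satisfies (C$_V$) for some metric $V$. If $\Gamma$ is not simple, there are an affine $f$ and a strongly regular solution at which (C$_V$) fails for every metric $V$.*

*(b) For a given metric $V$, every strongly regular solution of every VI over $\Gamma$ satisfies (C$_V$) if and only if $\Gamma$ is a product of closed intervals, bounded or not, in some $V$-orthonormal basis.*

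The proof rests on three statements about a pointed polyhedral cone $K\subset\mathbb R^3$ with **at least four extreme rays**. Coordinates in $\mathbb R^3$ are indexed by $0,1,2$. A convex polygon $\Omega\subset\mathbb R^2$ is a *section* of $K$ if a linear automorphism of $\mathbb R^3$ maps $K$ onto the cone generated by $\{1\}\times\Omega$. Put $\varphi=(1+\sqrt5)/2$.

LEMMA 3.2: *$K$ has a section with $\rho\mathbb B\subset\Omega\subset\mathbb B$ and $\rho\ge\sqrt\varphi/2>0.635$.*

*Proof*: The *ratio* of four points $a,b,c,d$ in cyclic order on a circle is $|ab||cd|/(|bc||da|)$. It is the modulus of a cross ratio, so projective maps between circles preserve it. Call $q$ *admissible* if it is the ratio of four vertices, lying on the unit circle, of a section contained in $\mathbb B$. If $q$ is admissible, so is $1/q$.

Four extreme rays in cyclic order have generators with $r_1+r_3=r_2+r_4$. They can therefore be mapped to $(1,\pm1,\pm1)$. Every other extreme ray violates one of the four inequalities $y^0\pm y^1\ge0$, $y^0\pm y^2\ge0$, and satisfies the other three strictly. In particular it has $y^0>0$. We obtain a section in which the four chosen vertices are $(\pm1,\pm1)$, and every other vertex $\xi$ satisfies
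$$|\xi_1|>1>|\xi_2|\quad\text{or}\quad|\xi_2|>1>|\xi_1|.$$

The nondegenerate conics circumscribed about this square are the ellipses $q\xi_1^2+\xi_2^2=q+1$, $q>0$. When such an ellipse is scaled to a circle, the four points have ratio $q$, with the sides $\xi_2=\pm1$ in the numerator. So the admissible values for this quadruple are those for which the ellipse encloses the section. Vertices of the first kind give non-strict upper bounds on $q$, and vertices of the second kind give non-strict lower bounds.

Hence the set of all admissible values is closed in $(0,\infty)$. It is nonempty, since there are no upper bounds when two disjoint edges of the polygon are taken as the sides $\xi_1=\pm1$. Let $q$ be the least admissible value in $[1,\infty)$. We claim that $q\le\varphi$.

If $q>1$, a lower bound is attained. We then have five vertices $p_0,\dots,p_4$ in cyclic order on the unit circle, with $p_0$ beyond a side that occurs in the numerator. With indices modulo 5, the numbers
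$$q_i=\frac{|p_{i-1}p_{i+1}|\,|p_{i+2}p_{i+3}|}{|p_{i+1}p_{i+2}|\,|p_{i+3}p_{i+4}|}$$
are admissible, and $q_0=q$. Ptolemy's theorem gives the pentagon relations
$$1+q_i=\frac{|p_{i+1}p_{i+3}|\,|p_{i+2}p_{i+4}|}{|p_{i+1}p_{i+2}|\,|p_{i+3}p_{i+4}|}=q_{i+2}q_{i+3}.$$
In particular $qq_1=1+q_3$ and $qq_4=1+q_2$, so $q_1,q_4>1/q$. No admissible value lies in $(1/q,q)$. Therefore $q_1,q_4\ge q$, and so $q_2,q_3\ge q^2-1$. It follows that
$$(q^2-1)^2\le q_2q_3=1+q,$$
which means $q^2-q-1\le0$. The claim is proved.

Choose $\psi\in[\pi/4,\pi/3)$ with $4\cos^2\psi-1=1/q$. Four points dividing the circle into arcs $2\psi,2\psi,2\psi,2\pi-6\psi$ have ratio $\sin\psi/\sin3\psi=q$. A projective automorphism of $\mathbb B$ therefore takes our four vertices to them. The resulting section contains the centred disc of radius $\cos\psi$, and $4\cos^2\psi=1+1/q\ge\varphi$. □

LEMMA 3.3: *$K$ has a section with $\rho\mathbb B\subset\Omega\subset\mathbb B$, $0.635<\rho<1$, and the following property. Let $v_i$ be its vertices on the unit circle, and let $u_j$ be the outer unit normals of its edges touching $\rho\mathbb B$. There are probability vectors $\nu,\mu$ such that*
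$$\sum\nu_iv_i=\sum\mu_ju_j=0,\qquad\sum\nu_iv_iv_i^\top=\sum\mu_ju_ju_j^\top=:\Theta.\tag{3.2}$$
*Both eigenvalues of $\Theta$ are at least $(1-\sqrt{2\rho-1})/2$.*

*Proof*: We maximize $\rho$ over all sections. Along a maximizing sequence we may assume that the vertices converge. A triangle in $\mathbb B$ has inradius at most $1/2$, so by Lemma 3.2 the limit polygon has at least four vertices. Four of these form a projective frame. Hence the linear maps defining the sections, suitably scaled, converge to an automorphism. The maximum is thus attained, and clearly $\rho<1$.

Perturb an optimal section by the linear map $\begin{bmatrix}1&\varepsilon b^\top\\\varepsilon a&E+\varepsilon B\end{bmatrix}$. At $\varepsilon=0$, a point $\xi$ moves with velocity $a+B\xi-\langle b,\xi\rangle\xi$. The norm of $v_i$ and the distance of the $j$-th contact edge from the origin therefore have the derivatives
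$$v_i^\top Bv_i+\langle a-b,v_i\rangle,\qquad\rho\big(u_j^\top Bu_j+\langle a/\rho-\rho b,u_j\rangle\big).$$
By maximality, the former cannot all be negative while the latter are all positive. Since $\rho<1$, the vectors $a-b$ and $a/\rho-\rho b$ can be chosen independently. Gordan's theorem gives (3.2) with nonnegative weights, not all zero. Taking traces shows that the two total weights are equal, and we normalize them to 1.

Finally, $-1\le\langle u_j,v_i\rangle\le\rho$, so
$$0\le\sum_{i,j}\nu_i\mu_j\big(\rho-\langle u_j,v_i\rangle\big)\big(1+\langle u_j,v_i\rangle\big)=\rho-\operatorname{tr}\Theta^2.$$
As $\operatorname{tr}\Theta=1$, each eigenvalue $\theta$ satisfies $(1-2\theta)^2\le2\rho-1$. □

PROPOSITION 3.4: *There is a $3\times3$ matrix $N$ such that $\det(N|\operatorname{span}\Phi)>0$ for all faces $\Phi$ of $K$, while for every metric $W$ the matrix $E+X(N-W)$ is singular for some $X\in\operatorname{conv}\{X(W,\operatorname{span}\Phi)\mid\Phi\text{ a face of }K\}$.*

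*Proof*: The statement is invariant under linear changes of coordinates, with $N$ and $W$ transformed by congruence. So let $K$ be generated by $\{1\}\times\Omega$, with $\Omega$ from Lemma 3.3, rotated so that $\Theta=\operatorname{diag}(\theta_1,\theta_2)$. For small $\varepsilon>0$ put
$$N=\begin{bmatrix}1+\varepsilon&0&0\\0&-1&\omega\\0&-\omega&-1\end{bmatrix},\qquad1+\omega^2=\frac{1+2\varepsilon}{\rho^2}.\tag{3.3}$$

Clearly $\det N>0$. An extreme ray $r=(1,v)$ gives $r^\top Nr=1+\varepsilon-|v|^2>0$. Consider an edge with outer unit normal $u$ at distance $d\ge\rho$, and let $u^\perp$ be $u$ turned through a right angle. In the basis $(1,du)$, $(0,u^\perp)$ of the span of the corresponding facet, $N$ has the matrix
$$\begin{bmatrix}1+\varepsilon-d^2&\pm\omega d\\\mp\omega d&-1\end{bmatrix}.$$
Its determinant is $d^2(1+\omega^2)-1-\varepsilon\ge\varepsilon$, with equality for $d=\rho$. This proves the first assertion.

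Suppose now that for some metric $W$ all the matrices $E+X(N-W)$ are nonsingular. Their determinants are then positive, because $X=0$ occurs. Write $W'=W^{-1}$. We derive a contradiction for all $\varepsilon$ below a bound independent of $W$. All constants in the $O$-terms below are independent of $W$.

*Step 1: three families of inequalities.* By (1.4), for all $t>0$ and all facets $\Phi$,
$$\det(N+tW)>0,\qquad\det((N+tW)|\operatorname{span}\Phi)>0.\tag{3.4}$$
Complementary projectors give $X(W,L)=W'-W'X(W',L^\perp)W'$. Moreover,
$$E+(W'-W'YW')(N-W)=W'\big(E+Y(N^{-1}-W')\big)N$$
for every $Y$. Apply this on the segment from $X(W,\mathbb R^3)=W'$ to $X(W,\mathbb Rr)$, where $r$ generates an extreme ray. With (1.4) we obtain
$$\det((N^{-1}+tW')|r^\perp)>0\quad\text{for all }t>0,\tag{3.5}$$
where $r^\perp$ is the plane orthogonal to $r$.

*Step 2: averaging over the contacts.* Let a plane $L$ have a basis $a,b$ with $|a|^2\le2$, $|b|=1$. Suppose that in this basis $N$ has the matrix $\begin{bmatrix}\alpha&\beta\\-\beta&-\gamma\end{bmatrix}$, with determinant $\delta\le\varepsilon$. Then
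$$\det((N+tW)|L)=\delta+t(\alpha\,b^\top Wb-\gamma\,a^\top Wa)+t^2\det(W|L),$$
and $\det(W|L)\le2(\operatorname{tr}W)^2$. Positivity at $t=\sqrt\varepsilon/\operatorname{tr}W$ therefore implies
$$\gamma\,a^\top Wa-\alpha\,b^\top Wb\le3\sqrt\varepsilon\operatorname{tr}W.\tag{3.6}$$

By (3.4), this applies to each contact edge, with
$$a=(1,\rho u_j),\quad b=(0,u_j^\perp),\quad\gamma=1,\quad\alpha=1+\varepsilon-\rho^2.$$
By (3.5), it also applies to the pair $N^{-1},W'$ at each contact vertex, with $a=(1,-v_i)$ and $b=(0,v_i^\perp)$. In that case
$$\gamma=\frac{\rho^2}{1+2\varepsilon},\quad\alpha=\frac1{1+\varepsilon}-\gamma,\quad\beta=\pm\gamma\omega,\quad\delta=\frac{\gamma\varepsilon}{1+\varepsilon}\le\varepsilon.$$
Put $\eta_k=\theta_k+\rho^2-1$ for $k=1,2$. Averaging (3.6) with the weights $\mu$ and $\nu$, and using (3.2), we get
$$\begin{aligned}W_{00}+\eta_1W_{11}+\eta_2W_{22}&\le O(\sqrt\varepsilon)\operatorname{tr}W,\\ \rho^2W'_{00}+\eta_1W'_{11}+\eta_2W'_{22}&\le O(\sqrt\varepsilon)\operatorname{tr}W'.\end{aligned}\tag{3.7}$$

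*Step 3: the full determinant.* Put $p=-\operatorname{tr}(N^{-1}W)$ and $p'=-\operatorname{tr}(NW')$. Then
$$\begin{aligned}p&=-W_{00}+\rho^2(W_{11}+W_{22})+O(\varepsilon)\operatorname{tr}W,\\ p'&=-W'_{00}+W'_{11}+W'_{22}+O(\varepsilon)\operatorname{tr}W'.\end{aligned}$$
Add $1.1$ times the left sides of (3.7) to $p$ and to $\rho^2p'$, respectively. With $\kappa_k=\rho^2+1.1\,\eta_k$, this yields
$$\begin{aligned}p&\ge0.1\,W_{00}+\kappa_1W_{11}+\kappa_2W_{22}-O(\sqrt\varepsilon)\operatorname{tr}W,\\ \rho^2p'&\ge0.1\,\rho^2W'_{00}+\kappa_1W'_{11}+\kappa_2W'_{22}-O(\sqrt\varepsilon)\operatorname{tr}W'.\end{aligned}\tag{3.8}$$
By Lemma 3.3 and $\theta_1+\theta_2=1$,
$$\kappa_k\ge2.1\rho^2-0.55\big(1+\sqrt{2\rho-1}\big),\qquad 0.1\rho+\kappa_1+\kappa_2-\rho=4.2\rho^2-0.9\rho-1.1.$$
Both right sides increase on $[0.635,1]$. At $0.635$ they exceed $0.01$ and $0.02$, respectively.

All coefficients in (3.8) are thus positive, and the error terms can be absorbed in a factor $1-O(\sqrt\varepsilon)$. For small $\varepsilon$ we get $p,p'>0$. Since $W_{kk}W'_{kk}\ge1$ for $k=0,1,2$, the Cauchy-Schwarz inequality gives
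$$\rho\sqrt{pp'}\ge(1-O(\sqrt\varepsilon))(0.1\rho+\kappa_1+\kappa_2)>\rho.$$
Hence there is a $t$ with $1/p<t<p'$. For this $t$,
$$\det(N+tW)=(1-tp)\det N+t^2(t-p')\det W<0,$$
contrary to (3.4). □

*Proof of Theorem 3.1*: (a) The simple case is Theorem 2.2(a). Let $\Gamma$ be non-simple. To each pair of nonempty faces $\Phi_1\subset\Phi_2$ of $\Gamma$ assign the tangent cone to $\Phi_2$ at a relative interior point of $\Phi_1$, taken modulo its lineality space. Some of these cones are not simplicial. Choose one of least dimension and call it $K$.

The facets and vertex figures of a bounded cross-section of $K$ correspond to cones of the same family with smaller dimension. The cross-section is therefore both simplicial and simple, but it is not a simplex. Such a polytope is a polygon [2, §12]. So $K$ is three-dimensional and has at least four extreme rays. Let $N$ be given by Proposition 3.4.

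Take $y_0$ in the relative interior of $\Phi_1$. Choose $f_0$ so that $\Phi_2$ is the set of minimizers of $\langle f_0,\cdot\rangle$ on $\Gamma$. For $f(y)=f_0+M(y-y_0)$ the critical cone has the form $L+BK$. Here $L$ is a subspace with basis matrix $B_0$, possibly void, and $[B_0\ B]$ has independent columns. Choose $M$ such that
$$[B_0\ B]^\top M\,[B_0\ B]=\operatorname{diag}(E,N).$$
The faces of the critical cone are the sets $L+B\Phi$, with $\Phi$ a face of $K$. Hence (SR) holds.

Given any metric $V$, choose $U$ so that $\tilde B=B+B_0U$ satisfies $B_0^\top V\tilde B=0$. Put $V_0=B_0^\top VB_0$ and $W=\tilde B^\top V\tilde B$. Then
$$X(V,L+B\operatorname{span}\Phi)=B_0V_0^{-1}B_0^\top+\tilde B\,X(W,\operatorname{span}\Phi)\,\tilde B^\top.$$
The determinants of the matrices in (3.1) are consequently
$$\det\begin{bmatrix}V_0^{-1}&V_0^{-1}U\\XU^\top&E+X(N+U^\top U-W)\end{bmatrix}=\frac{\det(E+X(N-W))}{\det V_0},$$
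with $X\in\operatorname{conv}\{X(W,\operatorname{span}\Phi)\}$. By Proposition 3.4, one of them vanishes.

(b) After a change of coordinates, $V=E$. A box is simple and its Gram matrices $W$ are diagonal, so Lemma 2.1 and Proposition 1.1 apply.

Conversely, let (SR) always imply (C$_E$). By (a), $\Gamma$ is simple. By Theorem 2.2(c) with $\lambda_0=0$, any two distinct facets that meet have orthogonal normals. Within its hyperplane, a facet is cut out by the inequalities of the facets that meet it. Orthogonal projection onto this hyperplane preserves those inequalities, and so maps $\Gamma$ into the facet.

If two facets are not parallel, alternating projections onto their hyperplanes, started in $\Gamma$, thus converge to a common point of the two facets. Any two facet normals are therefore parallel or orthogonal, and $\Gamma$ is a box. □

EXAMPLE 3.1: Let $\Gamma=\{y\in\mathbb R^3\mid|y^1|+|y^2|\le y^0\}$, the cone at a vertex of the octahedron. Its section at $y^0=1$ has the properties in Lemma 3.3, with $\rho=1/\sqrt2$, equal weights and $\Theta=E/2$. Take $f(y)=Ny$, with $N$ from (3.3) and $\omega^2=1+4\varepsilon$. The solution $y_0=0$ is strongly regular. Yet for all sufficiently small $\varepsilon>0$, the set $\pi_y\partial H_V(0,0)$ contains a singular matrix for every metric $V$.

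## CONCLUSION

Under (LI), the gap between the hypothesis of [13] and strong regularity is due only to the choice of scalar product, and (2.1) removes it. Over a non-simple polyhedron no such repair works for all VI's. In both cases strong regularity makes the generating matrices nonsingular, so the singular matrices arise from taking the convex hull.

In Theorem 3.1(a) we were free to choose the solution and its critical cone. The theorem does not decide which prescribed non-simplicial pointed critical cones of dimension four or more admit a counterexample. Nor do we claim that the constant in Lemma 3.2 is optimal.
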